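# A Short Proof of the MPEC-LICQ Characterization for Bilevel Hyperparameter Optimization in Support Vector Classification

Claude

*Autonomous unpublished manuscript*

**Abstract.** Choosing the regularization parameter of an L1-loss support vector classifier by cross-validation leads to a mathematical program with equilibrium constraints (MPEC). Li, Li and Zemkoho gave conditions under which this program satisfies MPEC-LICQ and MPEC-MFCQ-R. We derive both results from one observation: every linear relation among the active gradients is determined by a single vector supported on the margin points. The proof is self-contained and needs no row reduction of the constraint Jacobian. It also gives necessary and sufficient conditions for MPEC-LICQ and for NNAMCQ. The original statement for the strictly complementary case omits a positive definiteness hypothesis that its proof uses, and we show that this hypothesis is necessary.

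**Keywords.** Bilevel optimization, complementarity constraints, constraint qualifications, support vector classification, cross-validation

## 1. Introduction

When the lower level of a bilevel program is replaced by its Karush–Kuhn–Tucker (KKT) system, the result is a mathematical program with equilibrium constraints (MPEC) [1]. Such programs need constraint qualifications (CQs) of their own. These include the linear independence condition MPEC-LICQ [2,3], the Mangasarian–Fromovitz conditions MPEC-MFCQ-T [2] and MPEC-MFCQ-R [4], and the no nonzero abnormal multiplier condition NNAMCQ [5].

Several authors have studied the MPECs that arise from bilevel hyperparameter optimization (BHO) in support vector classification (SVC). Kunapuli et al. [6] treated cross-validation as a bilevel program. Q. Li, Z. Li and Zemkoho [7] developed the model considered below. Qian et al. [8] verified a Mangasarian–Fromovitz condition for a version with feature selection. Nonlinear kernels were examined by Coniglio et al. [9] and Ward et al. [10].

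The closest work is that of J. Li, Q. Li and Zemkoho [11]. Their main theorem [11, Theorem 4.3] decides MPEC-LICQ for the model of [7] according to the number of biactive pairs. Its proof, the only one we know, takes from [7] a classification of twelve index sets and a block description of the active gradients. It then passes through four matrices of $16\times5$ blocks and ends with a Schur complement. Their MPEC-MFCQ-R result [11, Theorem 4.2] has a separate proof, which is completed by reference to [8].

This paper makes two contributions. First, we prove both theorems from one short proposition that lists all linear relations among the active gradients. The idea is to group the constraints by variable instead of by complementarity pair. This gives four groups of two, and in three of them the two members are never active together. Second, we obtain exact criteria. In particular, strict complementarity alone does not imply MPEC-LICQ, contrary to the printed wording of [11, Theorem 4.3(ii)], and we determine precisely when it does.

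Several ingredients come from earlier work. Reading a relation among gradients one variable at a time is also how [11, Appendix C] begins. We carry that computation to a complete solution and apply it to MPEC-LICQ as well. Our final Schur complement is the one in [11, Appendix D]. The margin points form the "elbow" in the path algorithm of Hastie et al. [12]. The sign argument in Appendix B is the familiar fact that a positive definite matrix reverses the sign of no nonzero vector [13]. Our counterexample rests on nonunique lower-level multipliers, an obstruction to MPEC-LICQ identified by Gfrerer and Ye [14].

Section 2 recalls the CQs. Section 3 presents the model, the theorems and the counterexample, and Section 4 concludes. The theorems are proved in Appendices A–C.

**Notations.** For index sets $S$ and $S'$, we write $x_S$ for a subvector and $K_{SS'}$ for a submatrix. The symbol $\mathbf 1$ is an all-ones vector of suitable length, $\operatorname{supp}x=\{i\mid x_i\ne0\}$, and $M\succ0$ means that $M$ is positive definite. An empty square matrix counts as positive definite, and empty sums are zero.

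## 2. Constraint Qualifications for MPECs

Our application has only complementarity constraints, so we consider

$$
\min_v\ f(v)\quad\text{s.t.}\quad 0\le H_i(v)\perp G_i(v)\ge0,\quad i=1,\dots,l, \tag{MPEC}
$$

with continuously differentiable data. Fix a feasible point $v^*$. A constraint function is *active* if it vanishes at $v^*$. A pair is *biactive* if both of its members are active, and $I_{GH}$ is the set of indices of the biactive pairs.

**Definition 2.1.** A *null multiplier* at $v^*$ is a coefficient vector $(\gamma^G,\gamma^H)\in\mathbb R^{2l}$ that assigns zero to every inactive function and satisfies

$$
\sum_{i=1}^l\bigl(\gamma_i^G\nabla G_i(v^*)+\gamma_i^H\nabla H_i(v^*)\bigr)=0. \tag{1}
$$

In these terms, the standard CQs read as follows.

**Definition 2.2.** [3–5] The point $v^*$ satisfies

- (i) *MPEC-LICQ* if there is no nonzero null multiplier;
- (ii) *MPEC-MFCQ-R* if there is no nonzero null multiplier with $\gamma_i^G,\gamma_i^H\ge0$ for all $i\in I_{GH}$;
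- (iii) *NNAMCQ* if there is no nonzero null multiplier such that, for each $i\in I_{GH}$, either $\gamma_i^G,\gamma_i^H>0$ or $\gamma_i^G\gamma_i^H=0$.

MPEC-MFCQ-T restricts signs only for ordinary inequality constraints. There are none here, so it coincides with MPEC-LICQ.

## 3. Applications to Bilevel Hyperparameter Optimization

### 3.1. The Model

Split the data $(x_i,y_i)\in\mathbb R^n\times\{\pm1\}$ into $T$ folds $\Omega_1,\dots,\Omega_T$ of equal size. Let $A^t\in\mathbb R^{m_1\times n}$ have the rows $y_ix_i^\top$ of the validation set $\Omega_t$. Let $B^t\in\mathbb R^{m_2\times n}$ have the corresponding rows of the remaining data, which form the training set. Write $A$ and $B$ for the block diagonal matrices with blocks $A^t$ and $B^t$, and put $K:=BB^\top$.

Problem (BHO-SVM) of [7,11] is to minimize $\mathbf 1^\top\zeta/(Tm_1)$ over $v=(C,\zeta,z,\alpha,\xi)$, where $C\in\mathbb R$, $\zeta,z\in\mathbb R^{Tm_1}$ and $\alpha,\xi\in\mathbb R^{Tm_2}$, subject to

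$$0\le\zeta\ \perp\ AB^\top\alpha+z\ge0, \tag{2a}$$

$$0\le z\ \perp\ \mathbf 1-\zeta\ge0, \tag{2b}$$

$$0\le\alpha\ \perp\ K\alpha-\mathbf 1+\xi\ge0, \tag{2c}$$

$$0\le\xi\ \perp\ C\mathbf 1-\alpha\ge0. \tag{2d}$$

The classifier of fold $t$ is $w^t=(B^t)^\top\alpha^t$, where $\alpha^t$ is the $t$-th block of $\alpha$. The entries of $AB^\top\alpha$ are therefore the validation scores $y_ix_i^\top w^t$. We keep the standing assumption of [11, Section 4] that no validation point lies on its decision boundary.

**Assumption 1.** At the feasible point $v^*$ under consideration, every entry of $AB^\top\alpha^*$ is nonzero.

In particular $\alpha^*\ne0$, and hence $C^*>0$. Define the sets of margin, free and upper-bound indices by

$$
E:=\{i\mid \xi_i^*=0,\ (K\alpha^*)_i=1\},\qquad
F:=\{i\mid 0<\alpha_i^*<C^*\},\qquad
U:=\{i\mid\alpha_i^*=C^*\}.
$$

Complementarity in (2c) and (2d) gives $F\subseteq E$. Put $D:=E\setminus F$ and, when $K_{FF}\succ0$,

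$$
\Gamma_{\rm sub}:=K_{DU}\mathbf 1-K_{DF}K_{FF}^{-1}K_{FU}\mathbf 1\in\mathbb R^{|D|}. \tag{3}
$$

In the notation of [11], we have $E=\Lambda_1\cup\Lambda_3$, $F=\Lambda_3^+$, $U=\Lambda_3^c\cup\Lambda_u$ and $D=I_{GH_3}\cup I_{GH_4}$. Thus (3) is the vector $\Gamma_{\rm sub}$ of that paper, up to the order of its entries.

### 3.2. Main Results

We begin with the weaker CQs.

**Theorem 3.1.** *Let $v^*$ be feasible for (BHO-SVM) and satisfy Assumption 1.*

- *(i) If $K_{EE}\succ0$, then MPEC-MFCQ-R holds at $v^*$.*
- *(ii) NNAMCQ holds at $v^*$ if and only if $K_{EE}\succ0$.*

Part (i) is [11, Theorem 4.2], and part (ii) identifies the CQ that its hypothesis expresses. See Appendix B for the proof. The main theorem follows.

**Theorem 3.2.** *Let $v^*$ be feasible for (BHO-SVM) and satisfy Assumption 1.*

- *(i) For $|I_{GH}|>1$, MPEC-LICQ does not hold at $v^*$.*
- *(ii) For $|I_{GH}|=0$, MPEC-LICQ holds at $v^*$ if and only if $K_{FF}\succ0$.*
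- *(iii) For $|I_{GH}|=1$, MPEC-LICQ holds at $v^*$ if and only if $K_{FF}\succ0$ and $\Gamma_{\rm sub}\ne0$.*

See Appendix C for the proof. Part (i) and the "if" direction of (iii) are exactly [11, Theorem 4.3(i), (iii)]. Part (ii) is printed in [11] without the condition $K_{FF}\succ0$, although the proof there invokes it. That unconditional statement is false, as we show next.

### 3.3. A Counterexample and Discussion

**Example 3.3.** (Strict complementarity $\not\Rightarrow$ MPEC-LICQ) Take $n=1$, $T=2$ and

$$
\Omega_1=\{(1,1),(-1,-1)\},\qquad \Omega_2=\{(2,1),(-2,-1)\}.
$$

Then $A^1=B^2=(1,1)^\top$ and $A^2=B^1=(2,2)^\top$. Let

$$
C^*=1,\qquad \zeta^*=z^*=\xi^*=0,\qquad \alpha^*=\bigl(\tfrac18,\tfrac18,\tfrac12,\tfrac12\bigr)^\top .
$$

We find $K\alpha^*=\mathbf 1$ and $AB^\top\alpha^*=(\tfrac12,\tfrac12,2,2)^\top$. Hence $v^*$ is feasible, Assumption 1 holds and $I_{GH}=\emptyset$. The objective value is zero, so $v^*$ is even a global minimizer. However, the first two rows of $K$ are equal, which gives

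$$
\nabla(K\alpha-\mathbf 1+\xi)_1-\nabla(K\alpha-\mathbf 1+\xi)_2-\nabla\xi_1+\nabla\xi_2=0 .
$$

All four functions are active, so MPEC-LICQ fails.

**Remark 1.** The printed form of [11, Theorem 4.3(ii)] is correct for data in general position. Suppose that every subfamily of at most $n+1$ of the vectors $y_ix_i$ is affinely independent. In fold $t$, the rows of $B^t$ with indices in $E$ lie on the hyperplane $\{x\mid x^\top w^t=1\}$, so there are at most $n$ of them. They are affinely independent and the hyperplane misses the origin, so they are linearly independent. Since $B$ is block diagonal, $K_{EE}\succ0$, and therefore $K_{FF}\succ0$.

**Remark 2.** The other CQs verified in [11, Theorem 4.1] follow directly from the constraints being affine, as observed there. Constant gradients keep their ranks and linear dependences, which gives MPEC-RCRCQ and MPEC-CPLD. Calmness follows from Robinson's theorem that a multifunction whose graph is a finite union of convex polyhedra is locally upper Lipschitz at every point [15, Proposition 1]. We do not use these facts.

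## 4. Conclusions

The linear relations among the active gradients of (BHO-SVM) are parametrized by one vector supported on the margin points. One substitution then decides MPEC-LICQ, and with it MPEC-MFCQ-T. One inequality gives the results on MPEC-MFCQ-R and NNAMCQ. This recovers the theorems of [11], with a necessary correction in the strictly complementary case, and shows that the conditions for MPEC-LICQ cannot be weakened.

## Appendix A. Null Multipliers of (BHO-SVM)

Throughout the appendices, $v^*$ is feasible and satisfies Assumption 1.

We first locate the biactive pairs. If the $i$-th pair of (2a) or (2b) were biactive, complementarity in the other of these two lines would give $z_i^*=(AB^\top\alpha^*+z^*)_i=0$, contradicting Assumption 1. In the same way, since $C^*>0$, the $i$-th pair of (2c) is biactive exactly when $i\in E$ and $\alpha_i^*=0$. The $i$-th pair of (2d) is biactive exactly when $i\in E$ and $\alpha_i^*=C^*$. Thus there is one biactive pair for each $i\in D$, and there are no others:

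$$
|I_{GH}|=|D|. \tag{4}
$$

**Proposition A.1.** *Sending a null multiplier to its coefficient vector $\lambda$ for the functions $K\alpha-\mathbf 1+\xi$ is a linear bijection onto*

$$
\mathcal L:=\bigl\{\lambda\in\mathbb R^{Tm_2}\ \big|\ \operatorname{supp}\lambda\subseteq E,\ \ (K\lambda)_F=0,\ \ \mathbf 1^\top(K\lambda)_U=0\bigr\}.
$$

*The two coefficients of the biactive pair belonging to $i\in D$ have product $-\lambda_i(K\lambda)_i$.*

*Proof.* The variable $\zeta_i$ occurs only in the functions $\zeta_i$ and $1-\zeta_i$, and at most one of them is active. The variable $z_i$ occurs only in $z_i$ and $(AB^\top\alpha+z)_i$, and by Assumption 1 at most one of them is active. The $\zeta$- and $z$-components of (1) therefore say that all coefficients in (2a) and (2b) vanish.

Let $\lambda,\nu,\mu,\eta$ be the coefficient vectors of $K\alpha-\mathbf 1+\xi$, $\xi$, $\alpha$ and $C\mathbf 1-\alpha$, respectively. The $\xi$-, $\alpha$- and $C$-components of (1) are

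$$
\nu=-\lambda,\qquad \eta-\mu=K\lambda,\qquad \mathbf 1^\top\eta=0. \tag{5}
$$

By the first equation, $\lambda_i\ne0$ requires both $\xi_i$ and $(K\alpha-\mathbf 1+\xi)_i$ to be active, which means $i\in E$. Next, $\mu$ is supported in $\{i\mid\alpha_i^*=0\}$ and $\eta$ is supported in $U$. Since $C^*>0$, these two sets partition the complement of $F$. So the second equation says that

$$
(K\lambda)_F=0,\qquad \mu_i=-(K\lambda)_i\ \text{ if }\alpha_i^*=0,\qquad \eta_i=(K\lambda)_i\ \text{ if }i\in U. \tag{6}
$$

The third equation then becomes $\mathbf 1^\top(K\lambda)_U=0$. Hence $\lambda$ lies in $\mathcal L$ and determines the whole multiplier.

Conversely, for $\lambda\in\mathcal L$, set $\nu=-\lambda$, define $\mu$ and $\eta$ by (6), and let all other coefficients be zero. Only active functions receive nonzero coefficients, and (5) holds, so this is a null multiplier.

Finally, the biactive pair of $i\in D$ has coefficients $(\mu_i,\lambda_i)$ if $\alpha_i^*=0$, and $(\nu_i,\eta_i)$ if $i\in U$. In both cases their product is $-\lambda_i(K\lambda)_i$. $\square$

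Since $\lambda^\top K\lambda=\|B^\top\lambda\|_2^2$, the equality $\lambda^\top K\lambda=0$ implies $K\lambda=0$. Extending a null vector of $K_{SS}$ by zeros therefore shows that

$$
S\subseteq E\ \text{ and }\ K_{SS}\not\succ0\quad\Longrightarrow\quad \mathcal L\text{ contains some }\lambda\ne0\text{ with }K\lambda=0. \tag{7}
$$

## Appendix B. Proof of Theorem 3.1

Let $K_{EE}\succ0$. Take a null multiplier obeying the sign conditions of Definition 2.2(ii) or (iii), and let $\lambda\in\mathcal L$ correspond to it. Under either set of conditions, the coefficients of each biactive pair have a nonnegative product. Proposition A.1 gives

$$
\lambda_E^\top K_{EE}\lambda_E=\sum_{i\in D}\lambda_i(K\lambda)_i\le0 .
$$

Thus $\lambda=0$ and the multiplier vanishes. Both MPEC-MFCQ-R and NNAMCQ hold.

If $K_{EE}\not\succ0$, then (7) and Proposition A.1 give a nonzero null multiplier whose products on the biactive pairs are all zero. Hence NNAMCQ fails. $\square$

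## Appendix C. Proof of Theorem 3.2

By Proposition A.1, MPEC-LICQ holds if and only if $\mathcal L=\{0\}$. By (7), this requires $K_{FF}\succ0$.

Suppose then that $K_{FF}\succ0$, and let $\lambda$ be supported in $E=F\cup D$. The equation $(K\lambda)_F=0$ means $\lambda_F=-K_{FF}^{-1}K_{FD}\lambda_D$. Substituting this and using (3) gives

$$
\mathbf 1^\top(K\lambda)_U=\mathbf 1^\top\bigl(K_{UD}-K_{UF}K_{FF}^{-1}K_{FD}\bigr)\lambda_D=\Gamma_{\rm sub}^\top\lambda_D .
$$

So $\mathcal L$ is isomorphic to the solution space of the single equation $\Gamma_{\rm sub}^\top\lambda_D=0$, which by (4) has $|I_{GH}|$ unknowns. This space is trivial exactly when $|I_{GH}|=0$, or when $|I_{GH}|=1$ and $\Gamma_{\rm sub}\ne0$. Statements (i)–(iii) follow. $\square$
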